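\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Pc{\mathcal{P}}
\def\Lc{\mathcal{L}}
\def\eps{\varepsilon}
\newcommand{\mud}{\mu_{\operatorname{d}}}
\newcommand{\Div}{\operatorname{div}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\mathsf{d}}

\title{Gradient Descent for the Wasserstein-$p$ Loss:\\ Arbitrary Initial Laws and Convergence in Finite Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

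\begin{abstract}
This paper studies the distribution-dependent ordinary differential equation (ODE) that moves samples along the negative gradient of a Kantorovich potential for the Wasserstein-$p$ loss. For $p=2$, Huang and Malik obtained existence and exponential convergence to the data distribution, for initial laws with a density and solutions with additional regularity. We show, under moment conditions alone, that for every $1<p<\infty$ a solution exists and all solutions converge. For $p=2$, solutions correspond one-to-one to optimal transport plans and the exponential rate is exact. For $p<2$, convergence can be much faster. From any compactly supported initial law, it is doubly exponential when the data have a density bounded below on a compact connected manifold. When they have such a density on a compact convex set, the data distribution is reached exactly, within an explicit finite time.
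\end{abstract}

\section{Introduction}
A generative model must turn samples from a known law $\mu_0$ into samples from a data distribution $\mud$ on $\R^d$. When this is done by gradient descent on a transport loss, we would like to know which initial laws are admissible and how long the descent takes.

Huang and Malik \cite{HM} address these questions for the loss $\frac12W_2^2(\cdot,\mud)$. Their model is the distribution-dependent ordinary differential equation (ODE)
\begin{equation}\label{Y}
dY_t=-\nabla\phi_{\mu^{Y_t}}^{\mud}(Y_t)\,dt,\qquad \mu^{Y_0}=\mu_0,
\end{equation}
where $\mu^{Y_t}$ is the law of $Y_t$ and $\phi_\mu^{\mud}$ is a Kantorovich potential from $\mu$ to $\mud$. Their main result \cite[Theorem 5.1]{HM} assumes that $\mu_0$ has a density. It provides a solution, together with the bound
\begin{equation}\label{HM rate}
W_2(\mu^{Y_t},\mud)\le e^{-t}W_2(\mu_0,\mud)
\end{equation}
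for those solutions whose laws have densities, form an absolutely continuous curve, and have a metric speed that dominates the $L^2$ norm of the drift. The solution is explicit: each sample travels straight to the destination given to it at time $0$.

In this paper, we remove all these restrictions on $\mu_0$ and on the solution, and we treat the loss $J:=\frac1pW_p^p(\cdot,\mud)$ for every $1<p<\infty$. Two difficulties arise. First, a singular law, such as the output of a generator with a low-dimensional latent space, may admit no optimal transport map, and may charge the set where the potential is not differentiable. Second, a sample at distance $r$ from its destination now has speed $r^{p-1}$. For $p\ne2$, the samples therefore cover different fractions of their routes, the initial matching can lose its optimality, and destinations can change along the way. The explicit construction is then unavailable, and solutions need not be unique (Proposition~\ref{prop:nonunique}).

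We deal with both difficulties through a chain rule for $J$ that holds for \emph{every} optimal plan at almost every time (Lemma~\ref{lem:chain}). An implicit Euler scheme produces a curve of laws whose velocity is an average over possible destinations. Comparing the energy inequality of the scheme with the chain rule, we find that no averaging actually occurs. Hence, an optimal transport map exists at almost every time, whatever $\mu_0$ is (Theorem~\ref{thm:FP}). This solves \eqref{Y}, with the gradient expressed through that map as in Definition~\ref{def:sol}. The gradient exists in the classical sense if $p=2$, if $p>2$ and $\mu_0$ has a density, or if $\mu_0$ has a density and $\mud$ has a bounded one.

The chain rule also yields an energy identity for every solution, from which we deduce that every solution converges to $\mud$. For $p=2$, we identify all solutions and show that \eqref{HM rate} is always an equality (Proposition~\ref{prop:p=2}). A better rate thus requires a different loss.

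Any $p<2$ can deliver one. Suppose that $\mu_0$ has compact support. If $\mud$ has a density bounded below on a compact connected manifold, the loss decays \emph{doubly} exponentially. If $\mud$ lives on a $k$-dimensional compact convex set and dominates $a>0$ times the uniform law on it, then every solution satisfies
\begin{equation}\label{T*}
\mu^{Y_t}=\mud\qquad\text{for all }\ t\ge T_*:=R^{2-p}\left(\log\frac1a+\frac{60(k+p)}{(p-1)(2-p)}\right),
\end{equation}
where $R$ bounds the diameter of $\supp\mu_0\cup\supp\mud$. The ambient dimension does not enter. A single sample with a fixed destination clearly arrives in finite time when $p<2$; the work lies in showing that repeated changes of destination cannot delay it indefinitely. All these findings are collected in Theorem~\ref{thm:main}, our main result.

We proceed as follows. Earlier work and notation occupy Sections~\ref{subsec:related} and \ref{subsec:notation}. Section~\ref{sec:prelim} formulates the ODE for general laws and Section~\ref{sec:GF} proves the chain rule. We solve the Fokker--Planck equation in Section~\ref{sec:FP} and the ODE in Section~\ref{sec:ODE}. Section~\ref{sec:conv} derives the rates, states the main theorem, and discusses uniqueness.

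\subsection{Related Generative Models and Methods}\label{subsec:related}
For $p=2$ and laws with densities, the explicit solution also appears in M\'erigot, Santambrogio, and Sarrazin \cite[Remark 5]{MSS}, along with bounds on its density. For $p=1$, which we do not treat, Malik and Huang \cite{MH} relate \eqref{Y} to Wasserstein generative adversarial networks and show that an Euler scheme converges along a subsequence if its iterates have densities. We know of no earlier existence or convergence theorem for \eqref{Y} with $p\in(1,\infty)\setminus\{2\}$. Han et al.\ \cite{Han} use the Sinkhorn divergence as the loss. For that flow, Hardion and Lacombe \cite{HL} prove convergence in the nonsingular Gaussian case, and Feng \cite{Feng} bounds the long-time error in terms of the regularization.

Several of our tools have precedents. The implicit scheme is that of Jordan, Kinderlehrer, and Otto \cite{JKO}. Its reduction to one transport problem with an inf-convolved cost was used for $p=1$ by Milne and Nachman \cite{MN}. The use of a chain rule to exclude averaged velocities goes back to Bressan, Cellina, and Colombo \cite{BCC} in $\R^d$, and was developed in Hilbert spaces by Rossi and Savar\'e \cite{RS}. Jacobian estimates are a standard route to density bounds for such schemes; see e.g.\ \cite{DS}. Time averages of the loss are bounded by differentiating a second moment in \cite{Feng}, as they are in our Proposition~\ref{prop:rates}. Finally, Lemma~\ref{lem:Linfty} adapts the $L^\infty$ estimates of Bouchitt\'e, Jimenez, and Rajesh \cite{BJR} and Jylh\"a and Rajala \cite{JR} to mass lying outside $\supp\mud$.

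\subsection{Notation}\label{subsec:notation}
Let $\Pc_q(\R^d)$ be the set of probability measures on $\R^d$ with finite $q^{th}$ moment and $\Gamma(\mu,\nu)$ the set of transport plans from $\mu$ to $\nu$. We write $\mathbf t_\#\mu$ for a pushforward, $\mathbf i$ for the identity map, $\Lc^d$ for the Lebesgue measure, $B(y,s)$ for a closed ball, and $\dist_Q(x)$ for the distance from $x$ to a set $Q$. For a random vector $X$, $\mu^X$ is its law and $\|X\|:=(\E|X|^2)^{1/2}$. Probability spaces are enlarged without comment when a coupling requires it. Constants $C$ may change from line to line.

\section{Preliminaries}\label{sec:prelim}
Throughout the paper, we assume
\begin{equation}\label{standing}
1<p<\infty,\qquad \mu_0\in\Pc_p(\R^d),\qquad \mud\in\Pc_{\max\{p,\,2p-2\}}(\R^d).
\end{equation}
For $p\le2$, this only asks for finite $p^{th}$ moments. Set $h(x):=|x|^p/p$. Its gradient $\nabla h(x)=|x|^{p-2}x$ is a homeomorphism of $\R^d$ and a diffeomorphism of $\R^d\setminus\{0\}$. The loss is
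\[
J(\mu):=\frac1pW_p^p(\mu,\mud)=\min_{\gamma\in\Gamma(\mu,\mud)}\int h(x-y)\,d\gamma(x,y),\qquad\mu\in\Pc_p(\R^d),
\]
and $\Gamma_0(\mu,\mud)$ is the set of minimizers. We call $\mathbf t$ an optimal transport map if $(\mathbf i\times\mathbf t)_\#\mu\in\Gamma_0(\mu,\mud)$.

We will use the following facts from \cite[Theorems 4.1 and 5.10]{Villani}. Consider marginals in $\Pc_p(\R^d)$ and a continuous cost with $0\le c(x,y)\le h(x-y)$. Then optimal plans exist and have $c$-cyclically monotone supports. Moreover, there are $\phi,\psi:\R^d\to[-\infty,\infty)$ such that
\begin{equation}\label{dual}
\phi(x)=\inf_y\{c(x,y)-\psi(y)\},\qquad \phi(x)+\psi(y)=c(x,y)\ \text{ a.e.\ under every optimal plan.}
\end{equation}
For $c(x,y)=h(x-y)$ and marginals $\mu,\mud$, such a $\phi$ is a \emph{Kantorovich potential}, denoted by $\phi_\mu^{\mud}$. For $p=2$, a plan is optimal if and only if it is concentrated on the subdifferential of a proper lower semicontinuous convex function.

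\begin{remark}\label{rem:grad}
Let $\gamma\in\Gamma_0(\mu,\mud)$. By \eqref{dual}, $\nabla\phi_\mu^{\mud}(x)=\nabla h(x-y)$ for $\gamma$-a.e.\ $(x,y)$ at which the left-hand side exists. If $\mu\ll\Lc^d$, it exists $\mu$-a.e.; see \cite[Section 3]{GM}.
\end{remark}

\begin{lemma}\label{lem:ineq}
Let $q>p-1$ and $\kappa>0$. There are $C=C(p,q)$ and $C_\kappa=C_\kappa(p)$ such that for all $x,y,z\in\R^d$,
\begin{align}
-|x|^{q-p}x\cdot\nabla h(x-z)&\le-\tfrac12|x-z|^q+C|z|^q,\label{I1}\\
|\nabla h(x-z)-\nabla h(y-z)|&\le\kappa\big(|y|^{p-1}+|z|^{p-1}\big)+C_\kappa|\nabla h(x)-\nabla h(y)|.\label{I2}
\end{align}
\end{lemma}

\begin{proof}
At most three vectors are involved, so we may take $d=3$. Each inequality reads $F\le CG$, where $G$ is $|z|^q$ or $|\nabla h(x)-\nabla h(y)|$, and $F,G$ are continuous and positively homogeneous of the same degree in $(x,z)$ or $(x,y,z)$, respectively. On the unit sphere, $F<0$ wherever $G=0$. Hence, $F/G$ is bounded on the compact part of the sphere where $F\ge0$.
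\end{proof}

\subsection{Problem Formulation}
By Remark~\ref{rem:grad}, the drift in \eqref{Y} can be expressed through an optimal transport map. In this form, the ODE is meaningful for singular laws as well.

\begin{definition}\label{def:sol}
Let $Y$ be a continuous process with $\mu^{Y_0}=\mu_0$ and $\mu^{Y_t}\in\Pc_p(\R^d)$ for all $t\ge0$. We call $Y$ a solution to \eqref{Y} if there is a Borel map $(t,x)\mapsto\mathbf t_t(x)$ such that
\begin{itemize}
\item[(i)] $\mathbf t_t$ is an optimal transport map from $\mu^{Y_t}$ to $\mud$ for a.e.\ $t>0$;
\item[(ii)] almost surely, $Y$ is locally absolutely continuous on $[0,\infty)$ and
\[
\dot Y_t=-\nabla h(Y_t-Z_t)\quad\text{for a.e.\ $t>0$},\qquad\text{where } Z_t:=\mathbf t_t(Y_t).
\]
\end{itemize}
The solution is called classical if, for a.e.\ $t>0$, some Kantorovich potential from $\mu^{Y_t}$ to $\mud$ is differentiable $\mu^{Y_t}$-a.e.
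\end{definition}

A classical solution satisfies \eqref{Y} literally, and a solution whose laws have densities is classical. For $p=2$, every solution in the sense of \cite[Definition 5.1]{HM} is a solution in our sense. We do not require $Y_t$ to be a function of $Y_0$, since an atom of $\mu_0$ may have to split.

The associated nonlinear Fokker--Planck equation is
\begin{equation}\label{FP}
\partial_t\bm\mu_t+\Div(v_t\bm\mu_t)=0,\qquad\bm\mu_0=\mu_0,\qquad v_t(x)=-\nabla h(x-\mathbf t_t(x)),
\end{equation}
understood in the sense of distributions, with $\mathbf t$ Borel and $\mathbf t_t$ an optimal transport map from $\bm\mu_t$ to $\mud$ for a.e.\ $t$. The existence of these maps is part of what must be proved.

\section{Gradient Flows for the $W_p$ Loss}\label{sec:GF}
We first differentiate $J$ along a general process. Neither densities nor uniqueness of optimal plans is needed.

\begin{lemma}\label{lem:chain}
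Let $Y$ have locally absolutely continuous paths, with $\E|Y_0|^p<\infty$ and
\begin{equation}\label{integrability}
\E\int_0^T\big(|\dot Y_t|^2+|Y_t|^{2p-2}\big)\,dt<\infty\qquad\forall T>0.
\end{equation}
Then $t\mapsto J(\mu^{Y_t})$ is locally absolutely continuous on $[0,\infty)$. For a.e.\ $t$, the identity
\[
\frac{d}{dt}J(\mu^{Y_t})=\E\big[\nabla h(Y_t-Z)\cdot\dot Y_t\big]
\]
holds for every $Z$ such that the law of $(Y_t,Z)$ lies in $\Gamma_0(\mu^{Y_t},\mud)$.
\end{lemma}

\begin{proof}
Since $h(Y_t)\le h(Y_0)+\int_0^t|Y_u|^{p-1}|\dot Y_u|\,du$, we have $\mu^{Y_t}\in\Pc_p(\R^d)$. Fix $t$ and an optimal pair $(Y_t,Z)$. As $(Y_s,Z)$ is a coupling of $\mu^{Y_s}$ and $\mud$,
\begin{equation}\label{upper}
J(\mu^{Y_s})-J(\mu^{Y_t})\le\int_t^s\E\big[\nabla h(Y_u-Z)\cdot\dot Y_u\big]\,du\qquad\forall s\ge0.
\end{equation}
The integrand is bounded in absolute value by $2^{p-1}(\|\nabla h(Y_u)\|+\|\nabla h(Z)\|)\|\dot Y_u\|$. This bound is locally integrable by \eqref{standing} and \eqref{integrability}, and it depends on $Z$ only through $\mud$. Exchanging $s$ and $t$ gives absolute continuity.

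Almost every $t$ is a point of differentiability of $J(\mu^{Y_\cdot})$ at which
\[
\lim_{s\to t}\frac1{s-t}\int_t^s\Big(\|\dot Y_u-\dot Y_t\|^2+\|\nabla h(Y_u)-\nabla h(Y_t)\|^2\Big)du=0,
\]
by Lebesgue's differentiation theorem for $L^2(\P)$-valued functions. Fix such a $t$ and any optimal $Z$. As $\kappa$ in \eqref{I2} is arbitrary, the averages of $\|\nabla h(Y_u-Z)-\nabla h(Y_t-Z)\|^2$ also tend to zero. The right-hand side of \eqref{upper} is therefore $(s-t)\E[\nabla h(Y_t-Z)\cdot\dot Y_t]+o(|s-t|)$. Letting $s\downarrow t$ and $s\uparrow t$ yields the two inequalities that form the identity.
\end{proof}

For a solution $Y$ to \eqref{Y}, we write from now on
\[
r_t:=|Y_t-Z_t|,\qquad f(t):=W_p^p(\mu^{Y_t},\mud).
\]
The next result shows that \eqref{integrability} is automatic for solutions. This is why our main theorem needs no regularity conditions.

\begin{proposition}\label{prop:energy}
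For any solution $Y$ to \eqref{Y}, $f$ is locally absolutely continuous on $[0,\infty)$ and
\begin{equation}\label{energy}
f(t)=\E[r_t^p],\qquad f'(t)=-p\,\E[r_t^{2p-2}]=-p\|\dot Y_t\|^2\qquad\text{for a.e.\ }t>0.
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{I1} with $q=2p-2$, almost every path satisfies
\[
h(Y_T)+\frac12\int_0^T|\dot Y_t|^2dt\le h(Y_0)+C\int_0^T|Z_t|^{2p-2}dt.
\]
The right-hand side is integrable, because $Z_t$ has law $\mud$ for a.e.\ $t$. As $|Y_t|^{2p-2}\le C(|\dot Y_t|^2+|Z_t|^{2p-2})$, \eqref{integrability} holds. Now apply Lemma~\ref{lem:chain} with $Z=Z_t$.
\end{proof}

\section{Solving the Fokker--Planck Equation \eqref{FP}}\label{sec:FP}
Fix a time step $\eps>0$ and define
\[
h_\eps(w):=\min_{x\in\R^d}\Big\{h(x)+\frac{|w-x|^2}{2\eps}\Big\},\qquad g_\eps:=\frac{h-h_\eps}{\eps}\ge0.
\]
Both functions are continuous. So is the minimizer $P_\eps(w)$, which satisfies $w=P_\eps(w)+\eps\nabla h(P_\eps(w))$ and $|P_\eps(w)|\le|w|$. Since difference quotients of a convex function are monotone,
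\begin{equation}\label{g}
g_\eps(w)=\sup_{\xi\in\R^d}\Big\{\frac{h(w)-h(w-\eps\xi)}{\eps}-\frac{|\xi|^2}2\Big\}\ \uparrow\ \frac12|\nabla h(w)|^2\qquad\text{as }\eps\downarrow0.
\end{equation}

We now construct random vectors $(X_n,Z_n)_{n\ge0}$, suppressing their dependence on $\eps$. Let the law of $(X_0,Z_0)$ belong to $\Gamma_0(\mu_0,\mud)$. Given $X_n$, take $Z_{n+1}$ with law $\mud$ such that $(X_n,Z_{n+1})$ is optimal for the cost $h_\eps(x-y)$, and set $X_{n+1}:=Z_{n+1}+P_\eps(X_n-Z_{n+1})$. Then $\nu_n:=\mu^{X_n}\in\Pc_p(\R^d)$ for all $n$, and
\begin{equation}\label{scheme}
X_{n+1}=X_n-\eps\xi_{n+1},\qquad\text{where }\xi_n:=\nabla h(X_n-Z_n).
\end{equation}

\begin{lemma}\label{lem:scheme}
For all $n\ge0$, the law of $(X_n,Z_n)$ lies in $\Gamma_0(\nu_n,\mud)$, and
\begin{gather}
J(\nu_{n+1})+\frac\eps2\|\xi_{n+1}\|^2+\eps\,\E[g_\eps(X_n-Z_n)]\le J(\nu_n),\label{discrete energy}\\
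h(X_n)\le h(X_0)+C\eps\sum_{j=1}^n|Z_j|^{2p-2}.\label{UI}
\end{gather}
\end{lemma}

\begin{proof}
For any $Z$ with law $\mud$,
\begin{align*}
\E[h(X_{n+1}-Z_{n+1})]+\frac\eps2\|\xi_{n+1}\|^2&=\E[h_\eps(X_n-Z_{n+1})]\\
&\le\E[h_\eps(X_n-Z)]\le\E[h(X_{n+1}-Z)]+\frac\eps2\|\xi_{n+1}\|^2.
\end{align*}
All terms are finite, so $(X_{n+1},Z_{n+1})$ is optimal. The first inequality with $Z=Z_n$ is \eqref{discrete energy}. Finally, convexity and \eqref{I1} give $h(X_j)-h(X_{j-1})\le-\eps\nabla h(X_j)\cdot\xi_j\le C\eps|Z_j|^{2p-2}$.
\end{proof}

We also need the superposition principle \cite[Theorem 8.2.1]{AGS}. Suppose that a narrowly continuous curve of probability measures solves $\partial_t\bm\mu_t+\Div(v_t\bm\mu_t)=0$, with $v$ Borel and $\int_0^\infty\!\int|v_t|^2d\bm\mu_tdt<\infty$. Then there is a process $Y$ with locally absolutely continuous paths such that $\mu^{Y_t}=\bm\mu_t$ for all $t$ and, almost surely, $\dot Y_t=v_t(Y_t)$ for a.e.\ $t$. The cited statement concerns bounded intervals; it extends to $[0,\infty)$ by concatenation.

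\begin{theorem}\label{thm:FP}
There are a sequence $\eps\downarrow0$ and a narrowly continuous curve $\bm\mu$ in $\Pc_p(\R^d)$ such that $W_p(\nu_n,\bm\mu_t)\to0$ whenever $n\eps\to t$ along this sequence. The curve solves \eqref{FP}, with $\int_0^\infty\!\int|v_t|^2d\bm\mu_tdt\le J(\mu_0)$.
\end{theorem}

\begin{proof}
\emph{Step 1: Compactness.} Let $Y^\eps$ be the piecewise linear process with $Y^\eps_{n\eps}=X_n$, and put $n(t):=\lceil t/\eps\rceil$. Then $\dot Y^\eps_t=-\xi_{n(t)}$, and \eqref{discrete energy} gives
\begin{equation}\label{L2}
\int_0^\infty\|\xi_{n(t)}\|^2dt\le2J(\mu_0).
\end{equation}
Hence, the laws of $Y^\eps$ are tight on $C([0,\infty);\R^d)$. Pass to a convergent subsequence and let $\bm\mu_t$ be the time marginals of the limit. If $n\eps\to t$, then $\nu_n\to\bm\mu_t$ narrowly. Averages of identically distributed integrable random variables are uniformly integrable, so \eqref{UI} upgrades this to convergence in $W_p$. In particular, $J(\nu_n)\to J(\bm\mu_t)$.

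Let $\gamma_t^\eps$ be the law of $(X_{n(t)},Z_{n(t)})$. The probability measures $e^{-t}dt\,d\gamma^\eps_t(x,y)$ have convergent $(t,x)$- and $(t,y)$-marginals. Along a further subsequence, they thus converge narrowly to some $e^{-t}dt\,d\gamma_t(x,y)$, with $\gamma_t\in\Gamma(\bm\mu_t,\mud)$ for a.e.\ $t$. By lower semicontinuity, Lemma~\ref{lem:scheme}, and dominated convergence,
\[
\int_0^\infty e^{-t}\int h(x-y)\,d\gamma_t\,dt\le\lim_{\eps\downarrow0}\int_0^\infty e^{-t}J(\nu_{n(t)})\,dt=\int_0^\infty e^{-t}J(\bm\mu_t)\,dt.
\]
It follows that $\gamma_t\in\Gamma_0(\bm\mu_t,\mud)$ for a.e.\ $t$.

\emph{Step 2: The limiting equation.} Fix $T,\eps'>0$. Summing \eqref{discrete energy} over $0\le n\le n(T)$ and using \eqref{g}, we get for $\eps\le\eps'$ that
\[
J(\nu_{n(T)+1})+2\int_0^T\!\!\int g_{\eps'}(x-y)\,d\gamma_t^\eps\,dt\le J(\mu_0).
\]
Let $\eps\downarrow0$ and then $\eps'\downarrow0$. Lower semicontinuity and monotone convergence yield
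\begin{equation}\label{EDI}
J(\bm\mu_T)+\int_0^T\!\!\int|\nabla h(x-y)|^2d\gamma_t\,dt\le J(\mu_0).
\end{equation}
Disintegrate the limit measure with respect to $(t,x)$ and take a Borel version of
\[
v_t(x):=-\int\nabla h(x-y)\,\gamma_t(dy\mid x).
\]
By Jensen's inequality and \eqref{EDI}, $\int_0^\infty\!\int|v_t|^2d\bm\mu_tdt\le J(\mu_0)$.

For $\varphi\in C_c^\infty((0,\infty)\times\R^d)$, we have $\E\int_0^\infty(\partial_t\varphi-\xi_{n(t)}\cdot\nabla\varphi)(t,Y_t^\eps)\,dt=0$. Since $|Y^\eps_t-X_{n(t)}|\le\eps|\xi_{n(t)}|$, \eqref{L2} implies
\[
\int_0^\infty\!\!\int\big(\partial_t\varphi(t,x)-\nabla h(x-y)\cdot\nabla\varphi(t,x)\big)\,d\gamma^\eps_t\,dt=O(\eps).
\]
The integrand is continuous, has bounded support in time, and is bounded in $L^2(dt\,d\gamma_t^\eps)$ by \eqref{L2}. We may therefore pass to the limit and obtain $\partial_t\bm\mu_t+\Div(v_t\bm\mu_t)=0$.

\emph{Step 3: The plans are induced by maps.} Let $Y$ be given by the superposition principle. It satisfies \eqref{integrability}, by \eqref{EDI} and $|x|^{2p-2}\le C(|\nabla h(x-y)|^2+|y|^{2p-2})$. Applying Lemma~\ref{lem:chain} with $(Y_t,Z)$ of law $\gamma_t$, we find that for a.e.\ $t$,
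\[
\frac d{dt}J(\bm\mu_t)=\int\nabla h(x-y)\cdot v_t(x)\,d\gamma_t=-\int|v_t|^2d\bm\mu_t.
\]
Integrating this and comparing with \eqref{EDI} gives
\[
\int_0^T\!\!\int|\nabla h(x-y)+v_t(x)|^2d\gamma_t\,dt=\int_0^T\!\!\int|\nabla h(x-y)|^2d\gamma_t\,dt-\int_0^T\!\!\int|v_t|^2d\bm\mu_t\,dt\le0.
\]
Thus, for a.e.\ $t$, the optimal plan $\gamma_t$ is concentrated on the graph of $\mathbf t_t:=\mathbf i+(\nabla h)^{-1}\circ v_t$. This proves \eqref{FP}.
\end{proof}

When $\mud$ has a bounded density, the scheme prevents mass from concentrating.

\begin{lemma}\label{lem:density}
Suppose that $\mu_0$ has a density $\rho_0$ and $\mud\le M_{\operatorname d}\Lc^d$ for some $M_{\operatorname d}<\infty$. Then the curve in Theorem~\ref{thm:FP} satisfies $\bm\mu_t\ll\Lc^d$ for all $t\ge0$, with density at most $\max\{\|\rho_0\|_\infty,\frac{e^{p-2}}{p-1}M_{\operatorname d}\}$.
\end{lemma}

\begin{proof}
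Fix $M\ge\frac{e^{p-2}}{p-1}M_{\operatorname d}$ and note that $M\ge M_{\operatorname d}$. Assuming that $\nu_n$ has a density $\rho_n$, we claim that $\nu_{n+1}$ has a density $\rho_{n+1}$ and
\begin{equation}\label{excess}
\int(\rho_{n+1}-M)^+dx\le\int(\rho_n-M)^+dx.
\end{equation}

Take $(\phi,\psi)$ from \eqref{dual} for the cost $h_\eps(x-y)$ and the marginals $\nu_n,\mud$. Put $\chi(x):=\sup_w\{\phi(w)-|x-w|^2/(2\eps)\}$. By the definitions of $h_\eps$ and $X_{n+1}$,
\[
\chi(x)\le h(x-y)-\psi(y)\quad\forall x,y\in\R^d,\qquad\text{with equality a.s.\ at }(X_{n+1},Z_{n+1}).
\]
Hence, $u:=\frac12|\cdot|^2+\eps\chi$ is finite and convex. If equality holds at $(x,y)$, then $u$ is touched from above at $x$ by a $C^1$ function. It is then differentiable at $x$, and $\nabla\chi(x)=\nabla h(x-y)$. Let $E$ be a Borel set of such points $x$ with $\nu_{n+1}(E)=1$. On $E$, define
\[
\mathbf s:=\nabla u=\mathbf i+\eps\nabla\chi,\qquad\mathbf t:=\mathbf i-(\nabla h)^{-1}\circ\nabla\chi.
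\]
By \eqref{scheme}, $\mathbf s_\#\nu_{n+1}=\nu_n$ and $\mathbf t_\#\nu_{n+1}=\mud$. In particular, $\nu_{n+1}\le\mud\le M\Lc^d$ on the set $\{\mathbf t=\mathbf i\}$.

Now consider $x\in E':=E\cap\{\mathbf t\ne\mathbf i\}$. The touching function is smooth near $x$, so $0\le u(x')-u(x)-\nabla u(x)\cdot(x'-x)=O(|x'-x|^2)$. By convexity, $|\mathbf s(x')-\mathbf s(x)|=O(|x'-x|)$ as $x'\to x$ in $E'$, and the same follows for $\mathbf t$. Thus, $E'$ is a countable union of Borel sets on which both maps are Lipschitz. Let $A(x)$ be the symmetric Hessian of $\chi$, which exists a.e.\ by Alexandrov's theorem, and let $H(x):=\nabla^2h(x-\mathbf t(x))$. Then $-I/\eps\le A\le H$ a.e.\ on $E'$. For Borel $S\subseteq E'$, the area formula gives
\[
\Lc^d(\mathbf s(S))\le\int_S\det(I+\eps A)\,dx,\qquad\Lc^d(\mathbf t(S))\le\int_S\frac{\det(H-A)}{\det H}\,dx.
\]
As $\nu_{n+1}(S)\le\mud(\mathbf t(S))$, the density $\rho_{n+1}$ exists and is at most $M_{\operatorname d}\det(H-A)/\det H$ a.e.\ on $E'$.

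The eigenvalues of $H$ are proportional to $p-1,1,\dots,1$. Wherever $\tr A\ge0$, the arithmetic--geometric mean inequality thus yields
\[
\frac{\det(H-A)}{\det H}\le\frac{(\tr H/d)^d}{\det H}=\frac{(1+(p-2)/d)^d}{p-1}\le\frac{e^{p-2}}{p-1}.
\]
Consequently, a.e.\ on $S:=E'\cap\{\rho_{n+1}>M\}$ we have $\tr A<0$, and hence $\det(I+\eps A)\le1$. This gives
\[
\int(\rho_{n+1}-M)^+dx=\nu_{n+1}(S)-M\Lc^d(S)\le\nu_n(\mathbf s(S))-M\Lc^d(\mathbf s(S)),
\]
which implies \eqref{excess}.

By \eqref{excess} and narrow convergence, $\bm\mu_t(U)\le M\Lc^d(U)+\int(\rho_0-M)^+dx$ for all open $U$, and then for all Borel $U$ by outer regularity. Taking $U$ null and $M\to\infty$ shows $\bm\mu_t\ll\Lc^d$. Taking $M\ge\|\rho_0\|_\infty$ gives the bound.
\end{proof}

\section{Solving the Gradient-descent ODE \eqref{Y}}\label{sec:ODE}
We now return from laws to processes.

\begin{proposition}\label{prop:exists}
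There exists a solution $Y$ to \eqref{Y}. If $\mu_0\ll\Lc^d$, then $\mu^{Y_t}\ll\Lc^d$ for all $t\ge0$ holds
\begin{itemize}
\item[(i)] for at least one solution, when $\mud$ has a bounded density;
\item[(ii)] for every solution, when $p\ge2$.
\end{itemize}
\end{proposition}

\begin{proof}
The process in Step 3 of the proof of Theorem~\ref{thm:FP} is a solution, and (i) follows from Lemma~\ref{lem:density}.

For (ii), let $(x,y)$ and $(x',y')$ lie in the support of an optimal plan, so that $h(x-y)+h(x'-y')\le h(x'-y)+h(x-y')$. Expanding the right-hand side by Taylor's formula, with $\nabla^2h(w)\le(p-1)|w|^{p-2}I$, we get
\[
\big(\nabla h(x-y)-\nabla h(x'-y')\big)\cdot(x-x')\le(p-1)\big(|x-y|+|x'-y'|+|x-x'|\big)^{p-2}|x-x'|^2.
\]
Let $Y$ be a solution and $T>0$. By Fubini's theorem, after a null event is discarded, every path satisfies the ODE and has $(Y_t,Z_t)$ in the support of its law for a.e.\ $t$. The events
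\[
\Omega_j:=\Big\{\sup_{t\le T}|Y_t|+\int_0^Tr_t^{2p-2}dt\le j\Big\}
\]
exhaust the probability space up to a null set. For $\omega,\omega'\in\Omega_j$, the previous inequality shows that $D_t:=|Y_t(\omega)-Y_t(\omega')|^2$ satisfies $\dot D_t\ge-L_tD_t$, with $\int_0^TL_t\,dt$ bounded in terms of $j,p,T$. Hence, $D_0\le C_jD_T$. It follows that $Y_0=\mathbf s_j(Y_T)$ on $\Omega_j$ for a Lipschitz map $\mathbf s_j$. If $\Lc^d(S)=0$, then $\P(\Omega_j\cap\{Y_T\in S\})\le\mu_0(\mathbf s_j(S))=0$. Now let $j\to\infty$.
\end{proof}

For $p=2$, all solutions can be listed, even when $\mu_0$ is singular.

\begin{proposition}\label{prop:p=2}
Let $p=2$. A process $Y$ solves \eqref{Y} if and only if, almost surely,
\begin{equation}\label{explicit}
Y_t=e^{-t}Y_0+(1-e^{-t})Z\quad\forall t\ge0,\qquad\text{for some $Z$ with }\mu^{(Y_0,Z)}\in\Gamma_0(\mu_0,\mud).
\end{equation}
Every solution is classical and satisfies $W_2(\mu^{Y_t},\mud)=e^{-t}W_2(\mu_0,\mud)$.
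\end{proposition}

\begin{proof}
Let $Y$ be a solution and $W:=W_2(\mu_0,\mud)$. By \eqref{energy}, $f'=-2f$, so $f(t)=e^{-2t}W^2$ and $\|\dot Y_t\|=e^{-t}W$ for a.e.\ $t$. Hence, $V:=\int_0^\infty\dot Y_t\,dt$ exists in $L^2(\P)$, and $Z:=Y_0+V$ has law $\mud$. In particular, $\|V\|\ge W$. Expanding the square,
\[
\int_0^\infty e^{-t}\|e^t\dot Y_t-V\|^2dt=W^2-\|V\|^2\le0.
\]
Thus, $(Y_0,Z)$ is optimal and $\dot Y_t=e^{-t}V$, which is \eqref{explicit}.

Conversely, assume \eqref{explicit} and take a proper lower semicontinuous convex $u$ with $Y_0\in\partial u(Z)$ a.s. Then $Y_t\in\partial u_t(Z)$ for $u_t:=e^{-t}u+\frac12(1-e^{-t})|\cdot|^2$. For $t>0$, $u_t$ is uniformly convex, so its conjugate $u_t^*$ has a Lipschitz gradient on $\R^d$, and $Z=\nabla u_t^*(Y_t)$. The map $\mathbf t_t:=\nabla u_t^*$ is jointly Borel and optimal, and $\frac12|\cdot|^2-u_t^*$ is an everywhere differentiable Kantorovich potential. Since $\dot Y_t=Z-Y_t$, $Y$ is a classical solution.
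\end{proof}

\begin{remark}
For $p=2$, the solution is therefore unique in law exactly when the optimal plan is unique. If $\mu_0\ll\Lc^d$, then $Z$ is a fixed function of $Y_0$ and pathwise uniqueness holds. The uniqueness of time marginals in \cite[Proposition 5.2]{HM} is derived from convexity of $J$ along generalized geodesics. The result cited for this, \cite[Lemma 9.2.1]{AGS}, covers only those based at $\mud$, and $J$ need not be geodesically convex \cite[Example 9.1.5]{AGS}. The proof above uses no convexity of $J$.
\end{remark}

\section{Convergence to the Data Distribution}\label{sec:conv}
In this section, $Y$ is an arbitrary solution to \eqref{Y}. We begin with estimates that require only moments.

\begin{proposition}\label{prop:rates}
We have $f(t)\downarrow0$ as $t\to\infty$. If $p>2$, then with $W:=W_p(\mu_0,\mud)$,
\begin{equation}\label{rate p>2}
W_p(\mu^{Y_t},\mud)\le W\big(1+(p-2)W^{p-2}t\big)^{-1/(p-2)}\qquad\forall t\ge0.
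\end{equation}
If $p<2$ and $m_q:=\int|x|^qd(\mu_0+\mud)<\infty$ for some $q>p$, then
\begin{equation}\label{rate p<2}
W_p^p(\mu^{Y_t},\mud)\le C(p,q)\,m_q\,t^{-(q-p)/(2-p)}\qquad\forall t>0.
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{energy}, $f$ is nonincreasing. The case $p=2$ is in Proposition~\ref{prop:p=2}. For $p>2$, Jensen's inequality gives $f'\le-pf^{(2p-2)/p}$. Hence, $(f^{(2-p)/p})'\ge p-2$ as long as $f>0$, and \eqref{rate p>2} follows.

Let $p<2$. Put $U_t:=Y_t-Y_0$ and $V_t:=Z_t-Y_0$. For any $M>0$, Young's inequality gives
\[
\frac d{dt}\frac{|U_t|^2}2\le-r_t^p+|V_t|r_t^{p-1}\le-\frac1pr_t^p+M|\dot Y_t|+\frac1p\big((|V_t|-M)^+\big)^p.
\]
Since $Y_0$ and $Z_t$ have fixed laws in $\Pc_p(\R^d)$, $\zeta(M):=\operatorname{ess\,sup}_t\E[((|V_t|-M)^+)^p]$ tends to $0$ as $M\to\infty$. Integrate over $[0,T]$ and take expectations. Using $U_0=0$ and $\int_0^\infty\|\dot Y_t\|^2dt\le J(\mu_0)$, we obtain
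\[
f(T)\le\frac1T\int_0^Tf(t)\,dt\le pM\sqrt{J(\mu_0)/T}+\zeta(M).
\]
Letting $T\to\infty$ and then $M\to\infty$ shows $f\downarrow0$.

Next, by \eqref{I1} with $x=U_t$ and $z=V_t$, the derivative of $|U_t|^{q-p+2}/(q-p+2)$ is at most $-\frac12r_t^q+C|V_t|^q$. Hence, $\int_0^T\E[r_t^q]\,dt\le Cm_qT$. With $\alpha:=(2-p)/(q-p)$, H\"older's inequality gives $f(t)^{1+\alpha}\le\E[r_t^{2p-2}]\,(\E[r_t^q])^\alpha$. If $f(T)>0$, then \eqref{energy} and Jensen's inequality imply
\[
f(T)^{-\alpha}\ge\alpha p\int_0^T(\E[r_t^q])^{-\alpha}dt\ge\alpha p\,T\,(Cm_q)^{-\alpha},
\]
which is \eqref{rate p<2}.
\end{proof}

We turn to compactly supported laws. Write $K:=\supp\mud$ and assume that, for some $0<R<\infty$,
\begin{equation}\label{R}
\operatorname{diam}(\supp\mu_0\cup K)\le R.
\end{equation}
Let $Q\supseteq K$ be closed and convex, with nearest-point projection $\Pi$. Since $Z_t\in Q$, we have $(Y_t-\Pi Y_t)\cdot(Z_t-\Pi Y_t)\le0$. Almost surely, for a.e.\ $t$, this gives
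\begin{equation}\label{convex}
\frac d{dt}\dist_Q(Y_t)^2=2r_t^{p-2}(Y_t-\Pi Y_t)\cdot(Z_t-Y_t)\le-2r_t^{p-2}\dist_Q(Y_t)^2,
\end{equation}
where all terms are read as zero when $r_t=0$. In particular, $Y$ never leaves the convex hull of $\supp\mu_0\cup K$, so that $r_t\le R$. By \eqref{energy},
\begin{equation}\label{exp}
W_p(\mu^{Y_t},\mud)\le e^{-R^{p-2}t}\,W_p(\mu_0,\mud)\qquad\text{if }p\le2,
\end{equation}
and the reverse inequality holds if $p\ge2$.

To improve on \eqref{exp}, we use the following condition, with constants $a\in(0,1]$ and $k\ge0$:
\begin{equation}\label{mass}
\begin{gathered}
\text{any two points of $K$ are joined by a curve in $K$ of length at most $R$, and}\\
\mud(B(y,s))\ge a(s/R)^k\quad\text{for all $y\in K$ and $0<s\le R$.}
\end{gathered}
\end{equation}

\begin{remark}\label{rem:mass}
If $\mud$ has a density bounded below by a positive constant on a compact connected $k$-dimensional $C^1$ submanifold, \eqref{mass} holds for $R$ large and some $a>0$. If $K$ is convex of dimension $k$ and $\mud$ dominates $a$ times the uniform law on $K$, then \eqref{mass} holds with these $a,k$ and any $R$ in \eqref{R}, because $y+\frac sR(K-y)\subseteq K\cap B(y,s)$.
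\end{remark}

The process $R^{-1}Y_{R^{2-p}t}$ solves \eqref{Y} for the laws rescaled by $1/R$, so it suffices to treat $R=1$. For $1<p<2$, set
\[
b:=\frac{p-1}{k+p}\in(0,1),\qquad\eta(t):=36\Big(\frac{f(t)}a\Big)^b.
\]
The next lemma says that, when the loss is small, \emph{every} sample is sent to an almost nearest point of $K$.

\begin{lemma}\label{lem:Linfty}
Let $1<p<2$ and assume \eqref{R} and \eqref{mass} with $R=1$. For a.e.\ $t>0$, almost surely,
\[
\dist_K(Y_t)^p\le r_t^p\le\dist_K(Y_t)^p+\eta(t).
\]
\end{lemma}

\begin{proof}
The first inequality holds because $Z_t\in K$. For the second, take $\gamma\in\Gamma_0(\mu^{Y_t},\mud)$, $(x,y)\in\supp\gamma$, and $s>0$ with $as^{k+p}>f(t)$. It suffices to prove $|x-y|^p\le\dist_K(x)^p+36s^{p-1}$. As $|x-y|\le1$, we may assume $s<1$.

Let $n:=\lceil1/s\rceil\le2/s$. By \eqref{mass}, there are $z_0,\dots,z_n\in K$ with $|x-z_0|=\dist_K(x)$, $z_n=y$, and $|z_{i+1}-z_i|\le s$. For $i<n$, Markov's inequality gives
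\[
\gamma\{(x',y'):|x'-y'|>s\}\le f(t)s^{-p}<as^k\le\mud(B(z_i,s)).
\]
Hence, some $(x_i,y_i)\in\supp\gamma$ has $|y_i-z_i|\le s$ and $|x_i-y_i|\le s$. With $y_n:=y$, we get $|x_i-y_{i+1}|\le4s$ for all $i<n$. Cyclical monotonicity now yields
\[
|x-y|^p\le|x-y_0|^p+\sum_{i=0}^{n-1}|x_i-y_{i+1}|^p\le(\dist_K(x)+s)^p+32s^{p-1}.
\]
Finally, $(\dist_K(x)+s)^p\le\dist_K(x)^p+p2^{p-1}s\le\dist_K(x)^p+4s^{p-1}$.
\end{proof}

A small amount of mass may lie far from $K$, so Lemma~\ref{lem:Linfty} does not by itself make $r_t$ uniformly small. We get around this by showing that each sample dissipates the cost of its distance to $K$ within a fixed time, however often its destination changes.

\begin{proposition}\label{prop:double}
Let $1<p<2$ and assume \eqref{R} and \eqref{mass}. There are $C,c>0$, depending only on $p,k,a$, such that
\begin{equation}\label{double}
W_p(\mu^{Y_t},\mud)\le CR\exp\big(-e^{cR^{p-2}t}\big)\qquad\forall t\ge0.
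\end{equation}
\end{proposition}

\begin{proof}
Take $R=1$, $\theta:=(2-p)/p$, and $\tau:=1/(2-p)$. Fix $s\ge0$ and consider, along a path,
\[
A(t):=\dist_K(Y_s)^p-p\int_s^tr_u^{2p-2}du,\qquad t\ge s.
\]
Since $\dist_K$ is $1$-Lipschitz, $\dist_K(Y_u)\le r_u$, and $|\dot Y_u|=r_u^{p-1}$, we have $\frac d{du}\dist_K(Y_u)^p\ge-pr_u^{2p-2}$. Hence, $A(t)\le\dist_K(Y_t)^p\le r_t^p$ for a.e.\ $t$. As long as $A>0$, this implies $A'\le-pA^{1-\theta}$, that is, $(A^\theta)'\le-(2-p)$. As $A(s)\le1$ and $A$ is nonincreasing, $A(s+\tau)\le0$. Taking expectations and using \eqref{energy},
\begin{equation}\label{dissipate}
f(s+\tau)\le f(s)-\E[\dist_K(Y_s)^p].
\end{equation}

By Lemma~\ref{lem:Linfty}, for a.e.\ $s$,
\[
r_s^p-\dist_K(Y_s)^p\le\min\{\eta(s),r_s^p\}\le\eta(s)^\theta r_s^{2p-2}\qquad\text{a.s.}
\]
With \eqref{energy} and \eqref{dissipate}, this gives $f(s+\tau)\le-\eta(s)^\theta f'(s)/p$. Integrate over $s\in[t,t+1]$. As $f$ and $\eta$ are nonincreasing, $f(t+1+\tau)\le\eta(t)^\theta f(t)$, or equivalently,
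\[
\eta(t+1+\tau)\le\eta(t)^{1+b\theta}\qquad\forall t\ge0.
\]
By \eqref{exp}, $\eta(t_0)\le e^{-1}$ for some $t_0=t_0(p,k,a)$. Hence, $\eta(t_0+n(1+\tau))\le\exp(-(1+b\theta)^n)$ for all $n\ge0$. Since $f=a(\eta/36)^{1/b}$ is nonincreasing and at most $1$, \eqref{double} follows for any $0<c<\log(1+b\theta)/(1+\tau)$.
\end{proof}

When $K$ is convex, the loss and the largest distance to $K$ accelerate each other's decay, and both vanish in finite time.

\begin{proposition}\label{prop:finite}
Let $1<p<2$ and assume \eqref{R} and \eqref{mass}. If $K$ is convex, then $\mu^{Y_t}=\mud$ and $Y_t=Y_{T_*}$ a.s.\ for all $t\ge T_*$, with $T_*$ as in \eqref{T*}.
\end{proposition}

\begin{proof}
Take $R=1$ and define
\[
\Delta(t):=\operatorname{ess\,sup}\dist_K(Y_t),\qquad\ell(t):=\big(\Delta(t)^p+\eta(t)\big)^{1/p}.
\]
By \eqref{convex} with $Q=K$, $\Delta$ is nonincreasing, and hence so is $\ell$. Fix $t$ with $\ell(t)>0$. By Lemma~\ref{lem:Linfty}, almost surely $r_u\le\ell(t)$ for a.e.\ $u\ge t$. Since $p<2$, \eqref{energy} and \eqref{convex} give, for $\sigma\ge0$,
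\[
f(t+\sigma)\le e^{-p\ell(t)^{p-2}\sigma}f(t),\qquad\Delta(t+\sigma)\le e^{-\ell(t)^{p-2}\sigma}\Delta(t).
\]
As $b<1$, these imply $\ell(t+\sigma)\le e^{-b\ell(t)^{p-2}\sigma}\ell(t)$. In terms of $L:=\ell^{2-p}$ and $\beta:=b(2-p)$, we obtain
\begin{equation}\label{shrink}
L\big(t+L(t)/\beta\big)\le e^{-1}L(t),
\end{equation}
which is trivially true when $L(t)=0$ as well.

Let $t_0:=\log(1/a)$. By \eqref{exp}, $f(t_0)\le a$, so $\ell(t_0)^p\le37$ and $L(t_0)\le37$. Define $t_{n+1}:=t_n+L(t_n)/\beta$. By \eqref{shrink}, $L(t_n)\le37e^{-n}$, and therefore
\[
t_n\le t_0+\frac{37}{\beta(1-e^{-1})}\le t_0+\frac{60}\beta=T_*\qquad\forall n\ge0.
\]
Thus, $L(T_*)=0$ and $f$ vanishes on $[T_*,\infty)$. By \eqref{energy}, $Y$ is constant there.
\end{proof}

We can now collect the preceding results in our main theorem.

\begin{theorem}\label{thm:main}
Assume \eqref{standing}. Then ODE \eqref{Y} has a solution, and every solution $Y$ satisfies $W_p(\mu^{Y_t},\mud)\downarrow0$ as $t\to\infty$. Moreover:
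\begin{itemize}
\item[(i)] If $p=2$, the solutions are exactly the processes \eqref{explicit}. They are classical and satisfy $W_2(\mu^{Y_t},\mud)=e^{-t}W_2(\mu_0,\mud)$ for all $t\ge0$.
\item[(ii)] If $p>2$, every solution satisfies \eqref{rate p>2}.
\item[(iii)] If $p<2$, every solution satisfies the polynomial bound \eqref{rate p<2} when $\mu_0,\mud\in\Pc_q(\R^d)$ with $q>p$, the exponential bound \eqref{exp} under \eqref{R}, and the doubly exponential bound \eqref{double} under \eqref{R} and \eqref{mass}. If, in the last case, $\supp\mud$ is also convex, then
\[
\mu^{Y_t}=\mud\qquad\text{for all }\ t\ge R^{2-p}\left(\log\frac1a+\frac{60(k+p)}{(p-1)(2-p)}\right).
\]
\item[(iv)] Let $\mu_0\ll\Lc^d$. If $p\ge2$, every solution is classical, with $\mu^{Y_t}\ll\Lc^d$ for all $t\ge0$. If $p<2$ and $\mud$ has a bounded density, at least one solution has these properties.
\end{itemize}
\end{theorem}

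\begin{proof}
Existence and (iv) follow from Proposition~\ref{prop:exists} and Remark~\ref{rem:grad}, while (i) is Proposition~\ref{prop:p=2}. The remaining assertions are Propositions~\ref{prop:rates}, \ref{prop:double}, and \ref{prop:finite}, together with \eqref{exp}.
\end{proof}

\begin{remark}
Parts (i) and (iv) contain \cite[Theorem 5.1]{HM}. Indeed, the laws of \eqref{explicit} traverse a $W_2$-geodesic at speed $e^{-t}W_2(\mu_0,\mud)=\|\dot Y_t\|$, so the regularity conditions imposed there hold automatically. Also, for $p<2$, \eqref{R} gives $W_2^2(\mu^{Y_t},\mud)\le R^{2-p}f(t)$. The last two conclusions of (iii) thus improve on the rate \eqref{HM rate} when the error is measured in $W_2$ itself.
\end{remark}

\begin{remark}
Several parts of Theorem~\ref{thm:main} are sharp. By the reverse form of \eqref{exp}, for $p\ge2$ no solution with compactly supported $\mu_0\ne\mud$ converges faster than exponentially. Equality holds in \eqref{rate p>2} for $Y_t=Z+w_t$, where $Z$ has law $\mud$ and $w$ is a deterministic solution to $\dot w=-\nabla h(w)$. For $p<2$ and $\mud=\delta_0$, we have $|Y_t|^{2-p}=(|Y_0|^{2-p}-(2-p)t)^+$. If $\P(|Y_0|>s)=s^{-q'}$ for $s\ge1$, with $q'>q$, then $f(t)$ is of exact order $t^{-(q'-p)/(2-p)}$. Hence, the exponent in \eqref{rate p<2} cannot be raised, and finite-time convergence can fail when $\mu_0$ has unbounded support.
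\end{remark}

\subsection{Discussion: Is the Solution Unique When $p\ne2$?}
For $p=2$, a unique optimal plan at time $0$ determines the whole evolution. In dimension two or higher, no other exponent has this property, so it matters that Theorem~\ref{thm:main} covers every solution.

\begin{proposition}\label{prop:nonunique}
Let $p\ne2$ and $d\ge2$. There are $\mu_0$ and $\mud$, each with two atoms, such that the optimal plan between them is unique and induced by a map, while \eqref{Y} has two solutions with different time-marginal laws.
\end{proposition}

\begin{proof}
Fix orthogonal unit vectors $\mathbf e,\mathbf e'$ and let $\mud:=\frac12(\delta_{\mathbf e}+\delta_0)$. For $x=(x_1,x_2)\in\R^{2d}$, put
\[
F(x):=h(x_1-\mathbf e)+h(x_2),\qquad\tilde F(x):=h(x_1)+h(x_2-\mathbf e),\qquad G:=\tilde F-F.
\]
Then $J(\frac12(\delta_{x_1}+\delta_{x_2}))=\frac12\min\{F,\tilde F\}$. A trajectory of $\dot x=-\nabla F(x)$ yields a solution to \eqref{Y} as long as $G\ge0$: let $Y$ follow $x_1$ or $x_2$ with probability $\frac12$ each. Here $x_1\ne x_2$ for a.e.\ $t$, as the two velocities differ whenever the positions agree. The same holds for $\tilde F$ as long as $G\le0$.

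Let $\Phi_t$ be the flow of $-\nabla F$ and $m(x):=\inf_{t\ge0}G(\Phi_tx)$. As $F$ is convex, $\Phi_t$ is nonexpansive. Moreover, $\Phi_tx\to(\mathbf e,0)$ as $t\to\infty$. It follows that $m$ is continuous, with $m(\mathbf e,0)=2/p>0$. When $x_1$ moves along a line in the direction $\mathbf e$, $G$ has positive derivative and runs from $-\infty$ to $\infty$. Hence, $\nabla G$ never vanishes, and $\{G>0\}$ is connected, being the strict epigraph of a continuous function.

We claim that $m<0$ somewhere in $\{G>0\}$. As $\lambda\to\infty$, locally uniformly in $x_1,x_2\ne0$,
\begin{align*}
\lambda^{1-p}G(\lambda x)&\to\mathbf e\cdot\big(\nabla h(x_1)-\nabla h(x_2)\big),\\
\lambda^{3-2p}(\nabla G\cdot\nabla F)(\lambda x)&\to(p-1)\,\mathbf e\cdot\big(|x_1|^{p-2}\nabla h(x_1)-|x_2|^{p-2}\nabla h(x_2)\big).
\end{align*}
Choose $x$ with $\{\nabla h(x_1),\nabla h(x_2)\}=\{\mathbf e,\mathbf e+\mathbf e'\}$, ordered so that $|x_1|^{p-2}>|x_2|^{p-2}$; this is possible as $p\ne2$. The first limit changes sign at $x$ and the second is positive there. For large $\lambda$, we thus find a point where $G=0$ and $\nabla G\cdot\nabla F>0$. At that point $m<0$, and the claim follows from continuity and $\nabla G\ne0$.

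By connectedness, some $x$ has $G(x)>0=m(x)$. For $\mu_0:=\frac12(\delta_{x_1}+\delta_{x_2})$, the optimal plan is unique and induced by a map, and $\Phi_tx$ yields a solution on $[0,\infty)$. The infimum $m(x)$ is attained at some $t^*\in(0,\infty)$. At $x^*:=\Phi_{t^*}x$, we then have $G=0$ and $\nabla G\cdot\nabla F=0$, so that $\nabla G\cdot\nabla\tilde F=|\nabla G|^2>0$. The flow of $-\nabla\tilde F$ from $x^*$ therefore enters $\{G<0\}$ at once. Switching to it at time $t^*$ for a short while, and then continuing by Proposition~\ref{prop:exists}, gives a second solution. The two losses have different right derivatives at $t^*$, because $|\nabla\tilde F|^2=|\nabla F|^2+|\nabla G|^2$ at $x^*$.
\end{proof}

This example uses atoms. We do not know whether uniqueness holds for $p\ne2$ when $\mu_0$ has a density, nor whether Proposition~\ref{prop:finite} remains true without convexity of $\supp\mud$.

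\end{document}
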